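\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defin}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\hR}{\hat R}
\newcommand{\hz}{\hat z}
\newcommand{\bnu}{\bar\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\id}{\mathrm{id}}

\numberwithin{equation}{section}

\begin{document}

\title{Optimal Reinsurance to Minimize the Probability of Drawdown with Infinite-Variance Claims:\\ Stable Limit and Anomalous Exponent}
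\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study per-loss reinsurance that minimizes the probability of drawdown in the Cram\'er-Lundberg model when the claim tail is regularly varying with index $-a$, $1<a<2$. Reinsurance is priced by the mean-variance principle with a fixed expected-value loading $\theta>0$, and strategies need not satisfy the net-profit condition. We prove that the minimum probability of drawdown in the scaled model converges uniformly to that of a stable risk model. We also approximate the probability of avoiding drawdown with a relative error that vanishes uniformly in the state. At small surplus, this probability is governed by an exponent $\beta\in(0,a-1)$, the root of an explicit equation involving $\theta$. Between the claim scale and the stable scale, the optimal treaty is asymptotically a truncated stop-loss whose deductible and cut-off are explicit multiples of the distance to the drawdown level. Under the net-profit condition the best exponent is $a-1$, as it is without reinsurance; in particular, constant treaties are not asymptotically optimal. Finally, for expected-value pricing and any unbounded claim distribution with finite mean, we find the critical reinsurance loading below which an insurer with zero safety loading can avoid drawdown with positive probability.
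\end{abstract}

\section{Introduction}

An insurer suffers drawdown when its surplus falls below a fraction $\alpha\in[0,1)$ of its running maximum. Ruin is the case $\alpha=0$. We ask how far reinsurance can reduce the probability of this event, and which treaty does so, when claims have infinite variance.

For diffusion models the answer is explicit; see Angoshtari et al.\ \cite{ABY} for investment and Han et al.\ \cite{HLY} for per-loss reinsurance. For the Cram\'er-Lundberg (CL) model, even the minimum probability of ruin is generally known only through an integro-differential equation; see Schmidli \cite{S}, Hipp and Vogt \cite{HV}, and Liang and Young \cite{LY}. One therefore solves a scaling limit and asks whether its conclusions carry over. Results of this kind are due to B\"auerle \cite{B}, Cohen and Young \cite{CY}, Liang et al.\ \cite{LLY}, and Abeille et al.\ \cite{ABC}. The closest work to ours is Azcue et al.\ \cite{ALMY}. For light-tailed claims, and with the reinsurer's loading scaled as $\theta/\sqrt n$, they show that the constant treaty that is optimal for the diffusion limit is $\mO(n^{-1/2})$-optimal for drawdown in the scaled CL model. Like \cite{LLY}, they require that expected profit net of reinsurance be positive at all times. This is the \emph{net-profit condition}.

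These results exclude the heavy-tailed risks for which much reinsurance is bought. If the claim tail is regularly varying with index $-a$, $1<a<2$, then the uncontrolled surplus has a stable limit (Furrer et al.\ \cite{FMW}), and its probability of ruin has a Mittag-Leffler limit (see Boxma and Cohen \cite{BC} for the equivalent queueing result). We know of no counterpart under optimal dynamic reinsurance.

In this paper, we prove such a limit theorem, with $\theta>0$ held fixed and without the net-profit condition, and we show that control changes the scaling exponent of the problem. The effect is easiest to state under expected-value pricing. Let the insurer's premium rate exceed its expected claim rate by $\eps\downarrow0$, and fix the initial surplus. With no reinsurance, with the best constant treaty, or with the best strategy satisfying the net-profit condition, the probability of avoiding drawdown is $\eps^{1/(1-\alpha)+o(1)}$. Under the optimal strategy, it is
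\[
\eps^{\frac{\beta}{(a-1)(1-\alpha)}+o(1)},
\]
in which $\beta\in(0,a-1)$ uniquely solves
\begin{equation}\label{eq:beta}
(1-\beta)\int_0^{d}y^{1-a}(1-y)^{\beta-2}\,dy=(1+\theta)k^{1-a},
\qquad d=1-(1+\theta)^{-\frac1{1-\beta}},\quad k=d+\frac{1-d}{\beta}.
\end{equation}
We obtain an exact asymptotic equivalent as well as the exponent. We also identify the treaty. Suppose the distance $z$ to the drawdown level is large compared with a typical claim and small on the stable scale. Then, to first order, the insurer pays at most $dz$ on claims below $kz$ and buys no cover for larger claims. For $a=3/2$ and $\theta=0.2$, we have $\beta/(a-1)\approx0.67$, $d\approx0.24$, and $k\approx2.5$.

The reason for the gain is that the criterion ignores the size of the deficit. Premium collected for very large claims can be spent on covering moderately large ones, even though this makes expected profit negative. For small $\theta$, ordinary excess-of-loss layers also lower the exponent. For sufficiently heavy tails with finite mean, the same mechanism lets the insurer survive at $\eps=0$. Under expected-value pricing, we find the critical $\theta$ for this by an integral test.

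Several ingredients have precedents. Our reduction of drawdown to ruin is a controlled version of the tax identity of Albrecher and Hipp \cite{AH}, and we construct the value function by monotone iteration as in \cite{S,HV}. Truncated stop-loss treaties are known to be optimal in one-period ruin problems; see Gajek and Zagrodny \cite{GZ} and Kaluszka \cite{K}. Ros-Oton and Serra \cite[Section 2]{RS} show that extremal nonlocal operators can have power solutions whose exponents differ from the linear one. Their operators vary a symmetric kernel, whereas ours vary the sizes of one-sided jumps. We smooth supersolutions by convolution, following Krylov \cite{Kr}.

Section \ref{sec:model} presents the models and a comparison theorem. Section \ref{sec:exp} introduces $\beta$, which takes the place of the adjustment coefficient. Section \ref{sec:just} proves convergence (Theorem \ref{thm:conv}), the exact asymptotics (Theorem \ref{thm:main}, our main result), and the cost of the net-profit condition (Theorem \ref{thm:NP}). Section \ref{sec:zero} treats zero safety loading.

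\section{Scaled Cram\'er-Lundberg model and its stable approximation}\label{sec:model}

\subsection{Cram\'er-Lundberg model and the probability of drawdown}

Claims arrive according to a Poisson random measure $N(dt,dy)$ with intensity $dt\,\nu(dy)$, in which $\nu(dy)=\lambda\pr(Y\in dy)$, $Y>0$, and $\E Y<\infty$. Write $S_Y(y)=\pr(Y>y)$. The premium rate is $c=\lambda\E Y+\mu$, with $\mu\ge0$. Fix $\theta>0$ and $\eta\ge0$, and let
\[
\ell(i)=\theta i+\frac\eta2\,i^2
\]
be the loading on an indemnity $i$. A \emph{retention function} is a Borel function with $0\le R(y)\le y$. The insurer's premium rate net of reinsurance is
\[
p(R)=\mu+\int\big[R(y)-\ell(y-R(y))\big]\,\nu(dy)\in[-\infty,c].
\]
We assume that full reinsurance is unaffordable, that is, $p(0)<0$.

\begin{defin}
A strategy $\{R_t\}$ is {\rm admissible} if $R_t(y)\in[0,y]$ is a predictable random field and $t\mapsto p(R_t)$ is almost surely locally integrable. It satisfies the {\rm net-profit condition} if, in addition, $\int\ell(y-R_t(y))\,\nu(dy)<\mu$ for all $t$.
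\end{defin}

For $(x,m)\in\mD=\{(x,m)\in\R_+^2:\alpha m\le x\le m\}$, define
\[
X_t=x+\int_0^tp(R_s)\,ds-\int_0^t\!\!\int R_s(y)\,N(ds,dy),\qquad
M_t=m\vee\sup_{s\le t}X_s,\qquad Z_t=X_t-\alpha M_t.
\]
Let $\tau=\inf\{t:Z_t<0\}$ and $s_b=\inf\{t:X_t\ge b\}$. The minimum probability of drawdown $\psi(x,m)$ is the infimum of $\pr(\tau<\infty)$ over admissible strategies. For $\mu>0$, let $\psi^{\NP}$ be the infimum over strategies that satisfy the net-profit condition. A constant treaty that violates the condition makes drawdown certain, so no constant treaty does better than $\psi^{\NP}$.

\begin{lemma}\label{lem:exit}
There is $\delta_0>0$ such that $p(R)\ge-\delta_0$ implies $\nu(R>\delta_0)\ge\delta_0$. Under any admissible strategy, $\tau\wedge s_b<\infty$ almost surely for $b>m$, and $\pr(s_b<\tau)\downarrow\pr(\tau=\infty)$ as $b\to\infty$.
\end{lemma}

\begin{proof}
If the first claim failed, there would be $R_j\to0$ $\nu$-a.e.\ with $\liminf p(R_j)\ge0$. The integrand defining $p$ is at most $y$, so Fatou's lemma would give $p(0)\ge0$.

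Let $g(x)=\exp\{-\rho\,(x\vee(-\delta_0))\}$. For $x\ge0$,
\[
p(R)g'(x)+\int[g(x-R)-g(x)]\,d\nu\ge g(x)\big[-\rho\,p(R)+\nu(R>\delta_0)(e^{\rho\delta_0}-1)\big].
\]
The bracket is at least $\min\{\rho\delta_0,\ \delta_0(e^{\rho\delta_0}-1)-\rho c\}$, which exceeds $1$ for large $\rho$. Because $g$ is bounded and $X\in[0,b]$ before $\tau\wedge s_b$, Dynkin's formula gives $\E(\tau\wedge s_b)<\infty$. The last claim follows because $s_b\ge(b-x)/c$.
\end{proof}

\subsection{Comparison theorem and reduction to ruin}

For a function $w$ that is differentiable at $z$, define
\begin{align*}
Jw(z;y,r)&=w(z-r)-w(z)+\big(r-\ell(y-r)\big)w'(z),\\
\mL^Rw(z)&=\mu w'(z)+\int Jw(z;y,R(y))\,\nu(dy),\\
\mH w(z)&=\mu w'(z)+\int\sup_{0\le r\le y}Jw(z;y,r)\,\nu(dy).
\end{align*}
At $z=0$ we use the right derivative. Note that $\mL^Rw=p(R)w'-D_Rw$, with $D_Rw(z)=\int[w(z)-w(z-R)]\,d\nu$. If $w$ is nondecreasing, Lemma \ref{lem:exit} gives
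\begin{equation}\label{eq:D}
p(R)\ge-\delta_0\quad\Longrightarrow\quad D_Rw(z)\ge\Delta w(z):=\delta_0\big(w(z)-w(z-\delta_0)\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:plow}
\mL^Rw(z)\ge0\ \text{ and }\ w'(z)>0\quad\Longrightarrow\quad p(R)\ge\Delta w(z)/w'(z).
\end{equation}

A \emph{feedback rule} is a Borel function $R(z,y)\in[0,y]$ such that $p(R(z,\cdot))$ has a positive lower bound on each compact set of $z$. It defines the strategy $R_t=R(Z_{t-},\cdot)$ up to time $\tau$, after which no reinsurance is bought. Indeed, between claims, $X$ solves $\dot X=p(R(X-\alpha M,\cdot))$ until it reaches $M$, and $\dot X=p(R((1-\alpha)X,\cdot))$ afterwards. Both equations are solved by quadrature. Finally, with $0^0=1$, set
\[
U_w(x,m)=w(x-\alpha m)\,w\big((1-\alpha)m\big)^{\frac{\alpha}{1-\alpha}}.
\]

\begin{theorem}[Comparison]\label{thm:comp}
Let $(x,m)\in\mD$ and $b>m$. Let $w\ge0$ be nondecreasing on $(-\infty,(1-\alpha)b]$ and Lipschitz on $I=[0,(1-\alpha)b]$, with $w((1-\alpha)m)>0$.
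\begin{enumerate}
\item[$(i)$] If $w\in C^1(I)$ and an admissible strategy satisfies $\mL^{R_t}w(Z_t)\le0$ for $t<\tau\wedge s_b$, then $\pr(s_b<\tau)\le U_w(x,m)/U_w(b,b)$.
\item[$(ii)$] If $w=0$ on $(-\infty,0)$ and a feedback rule satisfies $\mL^{R(z,\cdot)}w(z)\ge0$ for almost every $z\in I$, then under that rule $\pr(s_b<\tau)\ge U_w(x,m)/U_w(b,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q_t=w((1-\alpha)M_t)^{\alpha/(1-\alpha)}$, so that $U_w(X_t,M_t)=Q_tw(Z_t)$. Between claims, for almost every $t$,
\[
\frac{d}{dt}\big(Q_tw(Z_t)\big)=Q_tw'(Z_t)\big(p(R_t)-\alpha\dot M_t\big)+\alpha Q_tw(Z_t)\frac{w'((1-\alpha)M_t)}{w((1-\alpha)M_t)}\,\dot M_t .
\]
In case (ii), the chain rule applies because $Z$ increases at a rate bounded below, and so spends no time in null sets. If $\dot M_t\neq0$, then $Z_t=(1-\alpha)M_t$, and the terms in $\dot M_t$ cancel. Hence
\[
U_w(X_t,M_t)-\int_0^tQ_s\,\mL^{R_s}w(Z_s)\,ds,
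\]
stopped at $\tau\wedge s_b$, is a martingale. The stopped process $U_w(X,M)$ is bounded and nonnegative, and it ends at $U_w(b,b)$ on $\{s_b<\tau\}$. In case (ii), drawdown can occur only by a jump to $Z_\tau<0$, so the process ends at $0$ on $\{\tau<s_b\}$. Optional stopping and Lemma \ref{lem:exit} give both claims.
\end{proof}

\begin{theorem}\label{thm:exact}
There is a unique function $V$ such that $V=0$ on $(-\infty,0)$, $V(0)=1$, and $V\in C^1[0,\infty)$, with $V'>0$ and $\mH V=0$ on $[0,\infty)$. The largest maximizer $R^*(z,y)$ of $r\mapsto JV(z;y,r)$ on $[0,y]$ is an optimal feedback rule, and
\begin{equation}\label{eq:exact}
\sup\pr(s_b<\tau)=\frac{U_V(x,m)}{U_V(b,b)},\qquad 1-\psi=U_\phi\ \text{ on }\mD,
\end{equation}
in which $\phi=V/V(\infty)$, and $\phi=0$ if $V(\infty)=\infty$.
\end{theorem}

\begin{proof}
For a locally bounded Borel function $u\ge0$, let $V_u(z)=1+\int_0^zu$ for $z\ge0$, and $V_u(z)=0$ for $z<0$. For $q>0$, define
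\[
\mT u(z)=\inf_{R:\,p(R)>0}\frac{D_RV_u(z)}{p(R)},\qquad F_u(z,q)=\sup_R\big[p(R)q-D_RV_u(z)\big].
\]
The second supremum can be taken $y$-by-$y$:
\[
F_u(z,q)=\mu q+\int\Big(\max\Big\{yq,\ \max_{0\le r\le y\wedge z}\big[V_u(z-r)+(r-\ell(y-r))q\big]\Big\}-V_u(z)\Big)\nu(dy).
\]
To justify this, note that $V_u(z-r)+(r-\ell(y-r))q$ is jointly upper semicontinuous, and its maximum over $r\in[0,y]$ is the continuous function in braces. The largest maximizer is therefore upper semicontinuous, hence Borel. By dominated convergence, $F_u$ is continuous. Also, $\mT u(z)<q$ if and only if $F_u(z,q)>0$, so $\mT u$ is Borel.

Because $D_RV_u(z)=\nu(R>z)+\int_0^zu(z-s)\,\nu(R>s)\,ds$, the map $\mT$ is monotone and commutes with decreasing limits. For $u_0(z)=(\lambda/c)e^{\lambda z/c}$, the choice $R(y)=y$ gives $\mT u_0\le u_0$. Hence $\mT^ju_0$ decreases to a fixed point $u$. Let $V=V_u$. By \eqref{eq:D}, $u\ge\Delta V/c$. This gives $u>0$ on $[0,\delta_0)$, and then on $[0,j\delta_0)$ for every $j$ by induction.

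We have $F_u(z,q)>0$ for $q>u(z)$. For $0<q<u(z)$, consider separately $p(R)<-\delta_0$ and $-\delta_0\le p(R)\le D_RV(z)/u(z)$ to obtain
\[
F_u(z,q)\le-\min\big\{\delta_0q,\ (1-q/u(z))\Delta V(z)\big\}<0 .
\]
Continuity of $F_u$ now implies that $u$ is continuous and that $\mH V(z)=F_u(z,u(z))=0$.

By \eqref{eq:plow}, $R^*$ is a feedback rule. The two parts of Theorem \ref{thm:comp} give the first formula in \eqref{eq:exact}, with the supremum attained by $R^*$ for every $b$. With $\alpha=0$, that formula determines $V$, which proves uniqueness. Letting $b\to\infty$ gives the second formula.
\end{proof}

\begin{corollary}\label{cor:log}
Let $w\ge0$ be nondecreasing on $(-\infty,T]$ and $C^1$ on $[0,T]$, with $w>0$ and $w'>0$ on $[0,T]$.
\begin{enumerate}
\item[$(i)$] If $\mH w\le0$ on $[0,T]$, then $w'/w\le V'/V$ there.
\item[$(ii)$] If $\mH w\ge0$ on $[0,T]$ and $w=0$ on $(-\infty,0)$, then $w'/w\ge V'/V$ on $[0,T]$.
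\end{enumerate}
Moreover, for $x,s>0$,
\begin{equation}\label{eq:supermult}
1-\phi(x+s)\ge(1-\phi(x))(1-\phi(s)).
\end{equation}
\end{corollary}

\begin{proof}
Take $\alpha=0$. In case (i), Theorems \ref{thm:comp} and \ref{thm:exact} give $V(x)/V(b)\le w(x)/w(b)$ for $0\le x<b\le T$, so $V/w$ is nondecreasing. In case (ii), the largest maximizer of $Jw$ is a feedback rule by \eqref{eq:plow}, and the inequality is reversed. For \eqref{eq:supermult}, we may assume $V(\infty)<\infty$. Apply Theorem \ref{thm:comp}(ii) to $w(z)=(V(z+s)-V(s))_+$ and the rule $R^*(z+s,\cdot)$, and let $b\to\infty$. This gives $\phi(x)\ge(\phi(x+s)-\phi(s))/(1-\phi(s))$.
\end{proof}

\subsection{Scaled Cram\'er-Lundberg model}

From here to the end of Section \ref{sec:just}, assume that
\begin{equation}\label{eq:RV}
S_Y\text{ is regularly varying at infinity with index }-a,\qquad 1<a<2 .
\end{equation}
Choose $\sigma_n$ so that $n\lambda S_Y(\sigma_n)\to1$; then $\sigma_n=n^{1/a+o(1)}$. Let $\mu_n\to\mu>0$. The $n$-scaled model has Poisson rate $n\lambda$, claim severity $Y/\sigma_n$, premium rate $c_n=n\lambda\E Y/\sigma_n+\mu_n$, and unchanged $\theta$ and $\eta$. In the original units of money and time, it is the model with expected profit $\mu_n\sigma_n/n$ and loadings $\theta$ and $\eta/\sigma_n$. Full reinsurance is unaffordable for large $n$, and we consider only such $n$. A subscript $n$ marks the objects of this model, and $\bnu_n(z)=\nu_n(z,\infty)$.

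Define the measures
\[
\nu^t(dy)=\frac{\pr(Y/t\in dy)}{S_Y(t)},\qquad\nu_S(dy)=ay^{-a-1}\,dy .
\]
Then $\int f(y/z)\,\nu_n(dy)=\bnu_n(z)\int f\,d\nu^{\sigma_nz}$ for $z>0$, and $\bnu_n(1)\to1$.

\begin{lemma}\label{lem:RV}
If $f$ is Borel, almost everywhere continuous, and $|f(y)|\le C(y\wedge y^2)$, then $\int f\,d\nu^t\to\int f\,d\nu_S$ as $t\to\infty$. The convergence is uniform over locally equicontinuous families with a common $C$.
\end{lemma}

\begin{proof}
By \eqref{eq:RV}, $\nu^t\to\nu_S$ weakly on each interval $[\delta,1/\delta]$. Karamata's theorem \cite[Section 1.6]{BGT} states that $\E(Y^2;Y\le t)\sim\frac a{2-a}t^2S_Y(t)$ and $\E(Y;Y>t)\sim\frac a{a-1}tS_Y(t)$. Hence, as $t\to\infty$, the $\nu^t$-integral of $y\wedge y^2$ outside $[\delta,1/\delta]$ has a limit of order $\delta^{2-a}+\delta^{a-1}$.
\end{proof}

Below, $C$ denotes a positive constant that may change from line to line. Set $\kappa=(a-1)/2$. Potter's bound \cite[Theorem 1.5.6]{BGT} gives $S_Y(t)/S_Y(t')\ge C^{-1}(t'/t)^{a-\kappa}$ for $1\le t\le2t'$. Thus, for large $n$,
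\begin{equation}\label{eq:potter}
z\,\bnu_n(z)\ge C^{-1}z^{-\kappa},\qquad 1/\sigma_n\le z\le2 .
\end{equation}

\subsection{Stable approximation}

Let $\tilde N$ be a compensated Poisson random measure with intensity $dt\,\nu_S(dy)$. In the stable model, the surplus follows
\[
dX_t=\Big(\mu-\int\ell(y-R_t(y))\,\nu_S(dy)\Big)dt-\int R_t(y)\,\tilde N(dt,dy).
\]
A predictable field $R_t(y)\in[0,y]$ is admissible if this drift is locally integrable. Let $\psi_S$ be the minimum probability of drawdown, and let $\mH_S$ be $\mH$ with $\nu=\nu_S$.

We need one classical fact. Let $W_n$ be the probability of avoiding ruin in the $n$-scaled model without reinsurance. It is Lipschitz on $[0,\infty)$, with $W_n(0)=\mu_n/c_n$, and it solves $\mL_n^{\id}W_n=0$ almost everywhere, in which $\id(y)=y$. By the Pollaczek-Khinchine formula \cite[Chapter IV]{AA} and Lemma \ref{lem:RV},
\[
\int_{[0,\infty)}e^{-sx}\,dW_n(x)=\frac{\mu_ns}{\mu_ns+\int(e^{-sy}-1+sy)\,\nu_n(dy)}\longrightarrow\Big(1+\frac{\Gamma(2-a)}{(a-1)\mu}\,s^{a-1}\Big)^{-1}.
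\]
The limit is the transform of a Mittag-Leffler distribution function $W$, which is continuous, and positive on $(0,\infty)$. Thus $W_n\to W$ uniformly. Theorem \ref{thm:comp}(ii) and \eqref{eq:exact} give
\begin{equation}\label{eq:W}
\phi_n\ge W_n,\qquad\frac{\phi_n(x)}{\phi_n(z)}\ge\frac{W_n(x)}{W_n(z)}\quad(0\le x\le z).
\end{equation}
They also show that, without reinsurance, drawdown is avoided with probability at least $U_{W_n}$.

\subsection{Outline of the argument}

Let $V_0$ be the function of Theorem \ref{thm:exact} for the unscaled model with $\mu=\eta=0$.
\begin{enumerate}
\item In Section \ref{sec:exp}, we find the power $z^\beta$ that solves the stable equation with $\mu=\eta=0$, and we show that $V_0$ is regularly varying with index $\beta$.
\item In Section \ref{sec:bounds}, we show that $V_n(z)$ is close in ratio to $V_0(\sigma_nz)$ for small $z$, uniformly in $n$.
\item In Section \ref{sec:conv}, we prove convergence for $z$ of order one. The two ranges overlap, and we match them in Section \ref{sec:main}.
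\end{enumerate}

\section{Analog of the adjustment coefficient}\label{sec:exp}

\subsection{Stable approximation}

The adjustment coefficient comes from substituting an exponential into the equation for the value function. Here we substitute a power. For $0<\gamma<1$, let $w_\gamma(z)=z_+^\gamma$ and
\[
j_\gamma(y,r)=\frac{(1-r)_+^\gamma-1}{\gamma}+r-\theta(y-r),\qquad G_\gamma(y)=\max_{0\le r\le y}j_\gamma(y,r).
\]
Then, for $z>0$,
\begin{equation}\label{eq:Jpower}
Jw_\gamma(z;zy,zr)=\gamma z^\gamma\Big[j_\gamma(y,r)-\frac{\eta z}2(y-r)^2\Big].
\end{equation}
For $0\le t<1$, the ratio $(t^\gamma-1)/\gamma$ is strictly increasing in $\gamma>0$. Hence so is $j_\gamma(y,r)$ when $r>0$. Define
\[
\Lambda(\gamma;\hR)=\int j_\gamma(y,\hR(y))\,\nu_S(dy),\qquad\Lambda(\gamma)=\int G_\gamma\,d\nu_S .
\]

\begin{proposition}\label{prop:beta}
Let $d_\gamma=1-(1+\theta)^{-1/(1-\gamma)}$ and $k_\gamma=d_\gamma+(1-d_\gamma)/\gamma>1$. The maximum defining $G_\gamma(y)$ is attained at
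\begin{equation}\label{eq:hR}
\hR_\gamma(y)=\begin{cases}y\wedge d_\gamma,&y<k_\gamma,\\ y,&y\ge k_\gamma,\end{cases}
\end{equation}
and only there if $y\ne k_\gamma$. The function $\Lambda$ is strictly increasing. It has a unique zero $\beta$, which lies in $(0,a-1)$ and solves \eqref{eq:beta}. Moreover, $\beta$ increases with $\theta$, with limits $0$ as $\theta\downarrow0$ and $a-1$ as $\theta\to\infty$. Finally, $\Lambda(\gamma;\id)<0$ for $\gamma<a-1$.
\end{proposition}

\begin{proof}
The part of $j_\gamma$ that depends on $r$ is $(1-r)_+^\gamma/\gamma+(1+\theta)r$. On $[0,1]$ it is strictly concave, with maximum $(1+\theta)k_\gamma$ at $d_\gamma$. On $[1,\infty)$ it equals $(1+\theta)r$. This proves \eqref{eq:hR}.

It follows that $G_\gamma$ is continuous, with derivative $1-(1-y)^{\gamma-1}$ on $(0,d_\gamma)$, $-\theta$ on $(d_\gamma,k_\gamma)$, and $1$ on $(k_\gamma,\infty)$. Two integrations by parts give
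\begin{equation}\label{eq:Lambda}
(a-1)\Lambda(\gamma)=\int y^{1-a}\,dG_\gamma'(y)=(1+\theta)k_\gamma^{1-a}-(1-\gamma)\int_0^{d_\gamma}y^{1-a}(1-y)^{\gamma-2}\,dy .
\end{equation}
Thus $\Lambda$ is continuous. It is negative near $0$, because $k_\gamma\to\infty$ there. It is strictly increasing, because $\Lambda(\gamma')\ge\Lambda(\gamma';\hR_\gamma)>\Lambda(\gamma)$ for $\gamma'>\gamma$. Next,
\[
\Lambda(a-1;\id)=\int_0^1\big(1-(1-y)^{a-2}\big)y^{-a}\,dy+\frac1{a-1}=0,
\]
because $((1-y)^{a-1}-1)y^{1-a}/(a-1)$ is an antiderivative of the integrand. This proves the last claim. Since $r=y$ is not a maximizer on $(d_\gamma,k_\gamma)$, it also gives $\Lambda(a-1)>0$, so $0<\beta<a-1$.

For fixed $\gamma$, $\Lambda(\gamma)$ decreases with $\theta$. As $\theta\downarrow0$, the right side of \eqref{eq:Lambda} tends to $\gamma^{a-1}>0$. As $\theta\to\infty$, both $d_\gamma$ and $k_\gamma$ tend to $1$, so $\Lambda(\gamma)\to\Lambda(\gamma;\id)$ by monotone convergence. The limits of $\beta$ follow.
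\end{proof}

\subsection{Cram\'er-Lundberg model}

\begin{proposition}\label{prop:V0}
As $z\to\infty$, $zV_0'(z)/V_0(z)\to\beta$. In particular, $V_0$ is regularly varying with index $\beta$.
\end{proposition}

\begin{proof}
Let $g(z)=zV_0'(z)/V_0(z)$ and $f_z(r)=V_0(z(1-r))/V_0(z)$. Then
\[
f_z(r)=\exp\Big(-\int_{1-r}^1g(zt)\,\frac{dt}t\Big)\quad(r\le1),\qquad f_z(r)=0\quad(r>1).
\]
Dividing $\mH V_0(z)=0$ by $\lambda S_Y(z)\,zV_0'(z)$ gives
\begin{equation}\label{eq:g}
\int\max_{0\le r\le y}\Big[\frac{f_z(r)-1}{g(z)}+r-\theta(y-r)\Big]\nu^z(dy)=0 .
\end{equation}
We evaluate this identity at record points of $g$, after a small tilt.

\emph{Upper bound.} Fix $\gamma\in(\beta,1)$ and $\delta>0$. Call $z$ a high record if it maximizes $g(t)+\delta\log t$ over $t\in(0,z]$. At a high record, for $r<1$ and $s=-\log(1-r)$,
\[
f_z(r)\ge e^{-g(z)s-\delta s^2/2}\ge(1-r)^{g(z)}(1-\delta s^2/2).
\]
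Suppose also that $g(z)\ge\gamma$. Since $(1-r)^\gamma s^2\le Cr^2$, we obtain
\[
\frac{f_z(r)-1}{g(z)}\ge\frac{(1-r)_+^\gamma-1}\gamma-C\delta(r\wedge1)^2,
\]
with $C$ depending only on $\gamma$. This holds for $r\ge1$ as well. Then \eqref{eq:g} gives
\[
\int\big[G_\gamma(y)-C\delta(y\wedge1)^2\big]\,\nu^z(dy)\le0.
\]
Because $\Lambda(\gamma)>0$, Lemma \ref{lem:RV} shows that this fails if $\delta$ is small and $z$ is large. Fix such a $\delta$. Then $g<\gamma$ at all large high records.

For arbitrary $z$, let $z'$ maximize $g(t)+\delta\log t$ over $(0,z]$. It is a high record, and $g(z)\le g(z')$. Also, $z'\to\infty$ as $z\to\infty$, because $g$ is nonnegative and locally bounded. Hence $\limsup g\le\gamma$. In particular, $g$ is bounded.

\emph{Lower bound.} Fix $\gamma\in(0,\beta)$ and $\delta\in(0,1/2)$. Call $z$ a low record if it minimizes $g(t)t^{-\delta}$ over $t\in[1,z]$. At a low record $z\ge1/\delta$, for $r\le1$,
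\[
f_z(r)\le e^{-g(z)s_\delta(r)},\qquad s_\delta(r)=\int_{(1-r)\vee\delta}^1t^{\delta-1}\,dt .
\]
There is $\omega(\delta)$, tending to $0$ with $\delta$, such that $e^{-\gamma s_\delta(r)}\le(1-r)^\gamma+\gamma\,\omega(\delta)r^2$ on $[0,1]$. On $[0,1/2]$ this follows from $0\le-\log(1-r)-s_\delta(r)\le\frac\delta2\log^2(1-r)$, and on $[1/2,1]$ it follows from Dini's theorem. If $g(z)\le\gamma$, then for all $r\ge0$,
\[
\frac{f_z(r)-1}{g(z)}\le\frac{(1-r)_+^\gamma-1}\gamma+\omega(\delta)(r\wedge1)^2 .
\]
Then \eqref{eq:g} gives $\int[G_\gamma(y)+\omega(\delta)(y\wedge1)^2]\,\nu^z(dy)\ge0$. Because $\Lambda(\gamma)<0$, this fails if $\delta$ is small and $z$ is large. So, for such a $\delta$, $g>\gamma$ at all large low records.

For arbitrary $z\ge1$, let $z'$ minimize $g(t)t^{-\delta}$ over $[1,z]$. It is a low record, and $g(z)\ge g(z')$. Also, $z'\to\infty$, because $g(t)t^{-\delta}$ is positive and continuous and tends to $0$. Hence $\liminf g\ge\gamma$.
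\end{proof}

For tails of Pareto type, the slowly varying factor of $V_0$ converges.

\begin{proposition}\label{prop:pareto}
Suppose that, for some $C_Y,\delta>0$,
\begin{equation}\label{eq:pareto}
S_Y(y)=C_Yy^{-a}\big(1+\mO(y^{-\delta})\big),\qquad y\to\infty.
\end{equation}
Then $V_0(z)/z^\beta$ has a finite positive limit as $z\to\infty$.
\end{proposition}

\begin{proof}
We work with $\mu=\eta=0$, and we may assume $\delta<\min(\beta,2-a)$. We have $|S_Y(y)-C_Yy^{-a}|\le Cy^{-a-\delta}$ for all $y>0$, $|G_\beta'(y)|\le C(y\wedge1)$, and $\int G_\beta'(y)y^{-a}dy=\Lambda(\beta)=0$. Hence
\[
\int G_\beta\,d\nu^z=\int_0^\infty G_\beta'(y)\frac{S_Y(zy)}{S_Y(z)}\,dy=\mO(z^{-\delta}).
\]
Fix $\gamma\in(\beta-\delta,\beta)$. By \eqref{eq:Jpower} and $\Lambda(\gamma)<0$, there is $z_0\ge1$ such that $|\mH w_\beta|\le-\mH w_\gamma$ on $[z_0,\infty)$. Since $\mH$ is subadditive, $\bar w(z)=(w_\beta+w_\gamma)(z+z_0)$ satisfies $\mH\bar w\le0$ on $[0,\infty)$. By Corollary \ref{cor:log}(i), $V_0/\bar w$ is nondecreasing. It remains to show that this ratio is bounded.

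Let $R(z,y)=z\hR_\beta(y/z)$ for $z>z_0$, and $R(z,y)=y$ otherwise. This is a feedback rule if $z_0$ is large, because $p(R(z,\cdot))\to c$. For $v=w_\beta-w_\gamma$ and $z>z_0$, we have $\mL^{R(z,\cdot)}v\ge\mH w_\beta-\mH w_\gamma\ge0$. The function $w=(v-v(z_0))_+$ vanishes on $(-\infty,z_0]$, is at least $v-v(z_0)$ everywhere, and equals it on $[z_0,\infty)$. So $w$ satisfies Theorem \ref{thm:comp}(ii). With $\alpha=0$, we obtain $V_0(2z_0)/V_0(b)\ge w(2z_0)/w(b)$, and thus $V_0(b)\le Cb^\beta$ for $b>2z_0$.
\end{proof}

\section{Justifying the stable approximation}\label{sec:just}

\subsection{Bounds for $V_n$}\label{sec:bounds}

Let $v_n(z)=V_0(\sigma_nz)$. This function solves the equation of the $n$-scaled model with $\mu_n=\eta=0$. We bend it slightly to absorb the terms in $\mu_n$ and $\eta$. The needed margin comes from the largest claims.

\begin{proposition}\label{prop:bounds}
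There is $T\in(0,1]$ such that, for all large $n$, with $\xi_n(z)=(v_n(z)/v_n(T))^\kappa$,
\begin{equation}\label{eq:logder}
\frac1{1+\xi_n}\,\frac{v_n'}{v_n}\le\frac{V_n'}{V_n}\le(1+\xi_n)\frac{v_n'}{v_n}\qquad\text{on }[0,T].
\end{equation}
Consequently, for $0\le z\le t\le T$,
\begin{equation}\label{eq:ratio}
\Big|\log\frac{\phi_n(t)}{v_n(t)}-\log\frac{\phi_n(z)}{v_n(z)}\Big|\le\frac{\xi_n(t)}\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Take $n$ so large that $1/\sigma_n\le T$. Fix $z\in[0,T]$, set $\hz=z+1/\sigma_n\le2T$, and write $v,v',\xi$ for $v_n(z),v_n'(z),\xi_n(z)$. The constants below do not depend on $z$, $n$, or $T$.

By Proposition \ref{prop:V0}, $(1+t)V_0'(t)/V_0(t)$ is continuous and positive on $[0,\infty)$, with limit $\beta\in(0,1)$. Hence
\begin{equation}\label{eq:est1}
C_0^{-1}\le\frac{\hz v'}v\le C_0,\qquad C^{-1}(\hz/T)^\kappa\le\xi\le1 .
\end{equation}
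Let $y_0=(1+2C_0)\hz$, so that $y_0\ge z+2v/v'$. By \eqref{eq:RV}, \eqref{eq:potter}, and Karamata's theorem,
\begin{equation}\label{eq:est2}
\hz\,\bnu_n(y_0)\ge C^{-1}\hz^{-\kappa},\qquad\int_{y\le y_0}y^2\,\nu_n(dy)\le C\hz^2\,\bnu_n(y_0).
\end{equation}
Let $J^0$ be $J$ with $\eta=0$, and let $G(y)=\max_{0\le r\le y}J^0v_n(z;y,r)$. Then $\int G\,d\nu_n=0$. For $y>y_0$ and $r\le z$,
\begin{equation}\label{eq:far}
J^0v_n(z;y,r)\le zv'\le yv'-2v .
\end{equation}
Thus, for $y>y_0$, the maximizer is $r=y$ and $G(y)=yv'-v$.

\emph{Supersolution.} Let $h(t)=t\big(1+(t/v_n(T))^\kappa\big)^{-1/\kappa}$. It is increasing and concave, with $h(0)=0$ and $h(v)=(1+\xi)vh'(v)$. By concavity,
\[
J(h\circ v_n)(z;y,r)\le h'(v)J^0v_n(z;y,r)\le h'(v)G(y).
\]
For $y>y_0$, the left side is at most $h'(v)(G(y)-\xi v)$. If $r\le z$, this follows from \eqref{eq:far}. If $r>z$, it follows from $J(h\circ v_n)\le yh'(v)v'-h(v)$. Therefore, by \eqref{eq:est1} and \eqref{eq:est2},
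\[
\mH_n(h\circ v_n)(z)\le h'(v)\big[\mu_nv'-\xi v\,\bnu_n(y_0)\big]\le\frac{h'(v)v}{\hz}\big[C-C^{-1}T^{-\kappa}\big],
\]
which is negative for small $T$. Corollary \ref{cor:log}(i) gives the first inequality in \eqref{eq:logder}.

\emph{Subsolution.} Now let $h(t)=t\big(1+(t/v_n(T))^\kappa\big)$. It is increasing and convex, with $h(0)=0$, $h'(v)\le3$, and $vh'(v)-h(v)=\kappa\xi v$. Evaluate $J(h\circ v_n)$ at the maximizer of $J^0v_n$. For $y\le y_0$, the result is at least $h'(v)\big(G(y)-\eta y^2v'/2\big)$. For $y>y_0$, it equals $h'(v)G(y)+\kappa\xi v$. Hence
\[
\mH_n(h\circ v_n)(z)\ge v\,\bnu_n(y_0)\big[\kappa\xi-C\hz\big].
\]
This is positive for small $T$, because \eqref{eq:est1} implies $\xi\ge C^{-1}\hz/T$. Since $vh'(v)/h(v)\le1+\xi$, Corollary \ref{cor:log}(ii) gives the second inequality in \eqref{eq:logder}.

Finally, $|V_n'/V_n-v_n'/v_n|\le\xi_nv_n'/v_n=\xi_n'/\kappa$. Integration gives \eqref{eq:ratio}.
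\end{proof}

\subsection{Convergence of $\psi_n$ to $\psi_S$}\label{sec:conv}

\begin{lemma}\label{lem:cons}
Let $f_n$ and $f$ be nondecreasing functions with $f_n\to f$ in the norm of $C_b^2(\R)$. Then $\mH_Sf$ is continuous, and $\mH_nf_n\to\mH_Sf$ uniformly on $\R$.
\end{lemma}

\begin{proof}
Let $B(r)=f(z-r)-f(z)+rf'(z)$. Since $f'\ge0$,
\[
B(y)\le\max_{0\le r\le y}Jf(z;y,r)\le\max_{0\le r\le y}B(r).
\]
So the middle term is bounded in absolute value by $C(y\wedge y^2)$, and the same holds for $f_n$, uniformly in $z$ and $n$. Write $r=ty$ with $t\in[0,1]$. This shows that the middle term is continuous in $z$, and locally Lipschitz in $y$ uniformly in $z$. Replacing $f$ by $f_n$ changes it by $o(1)$, uniformly in $z$ and bounded $y$. Now apply Lemma \ref{lem:RV} and the tail estimate in its proof.
\end{proof}

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:RV}, $\theta>0$, $\eta\ge0$, and $\mu_n\to\mu>0$. Then $\phi_n$ converges uniformly to a continuous distribution function $\Phi$ that depends only on $(a,\mu,\theta,\eta)$. It satisfies $\Phi(0)=0$ and $0<\Phi<1$ on $(0,\infty)$. Moreover,
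\[
1-\psi_S=U_\Phi\ \text{ on }\mD,\qquad\text{and}\qquad\sup_{\mD}|\psi_n-\psi_S|\to0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.} By Helly's theorem, every subsequence of $\{\phi_n\}$ has a further subsequence with a nondecreasing pointwise limit $\Phi$. By \eqref{eq:W}, $\Phi$ is positive and continuous on $(0,\infty)$, and $\Phi(\infty)=1$. By \eqref{eq:ratio} and Proposition \ref{prop:V0}, $\Phi(z)\le e^{1/\kappa}(z/T)^\beta$ on $[0,T]$. So $\Phi$ is a continuous distribution function, and the convergence along the subsequence is uniform on $\R$. Since $\Phi<1$ near $0$, \eqref{eq:supermult} gives $\Phi<1$ everywhere.

\emph{Step 2: smooth strict supersolutions.} Let $\rho$ be the probability density on $(0,\infty)$ proportional to $e^{-s-1/s}$, extended by $0$. For $\delta\in(0,1)$, set
\[
f_n(z)=\int\phi_n(z+\delta s)\rho(s)\,ds,\qquad f(z)=\int\Phi(z+\delta s)\rho(s)\,ds .
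\]
Along the subsequence, $f_n\to f$ in $C_b^2(\R)$. Since $J$ is linear and translation invariant, $\mH_nf_n(z)\le\int\mH_n\phi_n(z+\delta s)\rho(s)\,ds=0$ for $z\ge0$. Lemma \ref{lem:cons} gives $\mH_Sf\le0$ on $[0,\infty)$. Also, $0<f<1$, and
\[
f'(z)=\delta^{-1}\int\rho\big((t-z)/\delta\big)\,d\Phi(t)>0,
\]
because $\Phi(z)<1$.

Let $w=f-\delta f^2/2$, which is positive and increasing. Then
\[
Jw(z;y,r)=(1-\delta f(z))\,Jf(z;y,r)-\frac\delta2\big(f(z-r)-f(z)\big)^2 .
\]
Thus $\max_rJw\le(1-\delta f(z))\max_rJf$. The inequality is strict for $y\ge1/f'(z)$. Indeed, the square is positive if $r>0$, while $Jf(z;y,0)<0\le Jf(z;y,y)$. Hence
\begin{equation}\label{eq:strict}
\mH_Sw<0\quad\text{on }[0,\infty).
\end{equation}

\emph{Step 3: uniqueness of the limit.} Consider any sequence of scaled models with the same $(a,\mu,\theta,\eta)$, possibly with another claim distribution, and let $\tilde\phi_n$ be its survival probabilities. Fix $b>x\ge0$. By \eqref{eq:strict} and Lemma \ref{lem:cons}, $\mH_nw\le0$ on $[0,b]$ in these models for all large $n$. Theorem \ref{thm:comp}(i) with $\alpha=0$ gives $\tilde\phi_n(x)\le w(x)/w(b)$. Let $n\to\infty$, then $\delta\to0$, and then $b\to\infty$, to obtain $\limsup\tilde\phi_n(x)\le\Phi(x)$. Any two subsequential limits therefore dominate each other. This proves that $\phi_n\to\Phi$, and that $\Phi$ depends only on $(a,\mu,\theta,\eta)$. By \eqref{eq:exact}, $1-\psi_n\to U_\Phi$ uniformly on $\mD$.

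\emph{Step 4: $1-\psi_S\le U_\Phi$.} Take any admissible strategy in the stable model, and let $b>m$. The function $U_w$ is smooth, and $\partial_mU_w(m,m)=0$. The process $M$ is continuous, because $X$ has no upward jumps. By It\^o's formula and \eqref{eq:strict}, $U_w(X_t,M_t)+t/C$, stopped at $\tau\wedge s_b$, is a nonnegative supermartingale for some $C$. So $\tau\wedge s_b<\infty$ almost surely, and
\[
\pr(\tau=\infty)\le\pr(s_b<\tau)\le U_w(x,m)/U_w(b,b).
\]
Let $\delta\to0$ and then $b\to\infty$.

\emph{Step 5: $1-\psi_S\ge U_\Phi$.} We may assume $x>\alpha m$. The stable claims larger than $n^{-1/a}$ form the $n$-scaled claim process for $\lambda=1$, $S_Y(y)=1\wedge y^{-a}$, and $\sigma_n=n^{1/a}$. Let $B^n_t$ be the compensated sum of the remaining claims. Its variance is $\delta_n^4t$, for some $\delta_n\to0$.

Let $(X^n,M^n)$ be the optimally controlled process in this scaled Pareto model, with $\mu_n=\mu-\delta_n$ and initial state $(x-\delta_n,m-\delta_n)$. That state lies in $\mD$ for large $n$. In the stable model, retain the small claims and treat the large ones as $X^n$ does. Then
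\[
X_t=X^n_t+\delta_n(1+t)-B^n_t .
\]
Let $\chi=(1-\alpha)/(1+\alpha)$. Doob's inequality on the intervals $2^j\le1+t\le2^{j+1}$ shows that $|B^n_t|\le\chi\delta_n(1+t)$ for all $t$, with probability at least $1-4\delta_n^2/\chi^2$. On this event,
\[
X_t-\alpha M_t\ge X^n_t-\alpha M^n_t+\big[(1-\chi)-\alpha(1+\chi)\big]\delta_n(1+t)=X^n_t-\alpha M^n_t .
\]
By Step 3, the probability that $X^n$ avoids drawdown tends to $U_\Phi(x,m)$. This completes the proof.
\end{proof}

\subsection{Exact asymptotics and the optimal treaty}\label{sec:main}

Theorem \ref{thm:conv} says little about states in which the probability of avoiding drawdown tends to $0$. Our main result covers all states. For $z\ge0$, define
\[
\zeta_n(z)=\Big(\frac{V_0(\sigma_nz)}{V_0(\sigma_n)}\Big)^{1/\beta}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:RV}, $\theta>0$, $\eta\ge0$, and $\mu_n\to\mu>0$. Let $\beta\in(0,a-1)$ solve \eqref{eq:beta}.
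\begin{enumerate}
\item[$(i)$] The limit $A=\lim_{z\downarrow0}\Phi(z)/z^\beta$ exists and lies in $(0,\infty)$.
\item[$(ii)$] Uniformly over $(x,m)\in\mD$,
\begin{equation}\label{eq:main}
\frac{1-\psi_n(x,m)}{\Phi\big(\zeta_n(x-\alpha m)\big)\,\Phi\big(\zeta_n((1-\alpha)m)\big)^{\frac\alpha{1-\alpha}}}\longrightarrow1 .
\end{equation}
In particular, for fixed $(x,m)\in\mD$,
\begin{equation}\label{eq:micro}
1-\psi_n\Big(\frac x{\sigma_n},\frac m{\sigma_n}\Big)\sim U_{V_0}(x,m)\Big(\frac A{V_0(\sigma_n)}\Big)^{\frac1{1-\alpha}}=\sigma_n^{-\frac\beta{1-\alpha}+o(1)}.
\end{equation}
\item[$(iii)$] If $z_n\to0$ and $\sigma_nz_n\to\infty$, then the optimal feedback rule satisfies $R_n^*(z_n,z_ny)/z_n\to\hR_\beta(y)$ for every $y\neq k_\beta$, with $\hR_\beta$ given by \eqref{eq:hR}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:V0}, $\zeta_n(z)\to z$ and $\xi_n(t)\to(t/T)^{\beta\kappa}$. Since $\zeta_n^\beta$ is proportional to $v_n$, inequality \eqref{eq:ratio} reads
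\begin{equation}\label{eq:ratio2}
\Big|\log\frac{\phi_n(t)}{\zeta_n(t)^\beta}-\log\frac{\phi_n(z)}{\zeta_n(z)^\beta}\Big|\le\frac{\xi_n(t)}\kappa,\qquad0\le z\le t\le T .
\end{equation}
Let $n\to\infty$. The oscillation of $\log(\Phi(z)/z^\beta)$ on $(0,t]$ is then at most $2(t/T)^{\beta\kappa}/\kappa$. The Cauchy criterion gives (i).

For (ii), by \eqref{eq:exact} it suffices to show that $\phi_n/(\Phi\circ\zeta_n)\to1$ uniformly on $[0,\infty)$. Fix $t\in(0,T]$. The nondecreasing functions $\phi_n$ and $\Phi\circ\zeta_n$ both converge uniformly to $\Phi$. So their ratio tends to $1$ uniformly on $[t,\infty)$, where $\Phi\ge\Phi(t)>0$. On $[0,t]$, we have $0<\zeta_n\le2t$ for large $n$, and \eqref{eq:ratio2} gives
\[
\limsup_{n\to\infty}\ \sup_{[0,t]}\Big|\log\frac{\phi_n}{\Phi\circ\zeta_n}\Big|\le\frac{(t/T)^{\beta\kappa}}\kappa+2\sup_{0<z\le2t}\Big|\log\frac{\Phi(z)}{Az^\beta}\Big| .
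\]
The right side tends to $0$ with $t$, which proves \eqref{eq:main}. Since $\zeta_n(z/\sigma_n)^\beta=V_0(z)/V_0(\sigma_n)\to0$, \eqref{eq:micro} follows from (i).

For (iii), note that $\xi_n(z_n)\to0$. Propositions \ref{prop:V0} and \ref{prop:bounds} then give
\[
\frac{z_nV_n'(z_n)}{V_n(z_n)}\to\beta,\qquad\frac{V_n(z_n(1-r))}{V_n(z_n)}\to(1-r)_+^\beta .
\]
The second limit is uniform in $r\ge0$ by monotonicity. Hence $JV_n(z_n;z_ny,z_nr)/(z_nV_n'(z_n))\to j_\beta(y,r)$, uniformly in $r\in[0,y]$; the term in $\eta$ is $\mO(z_n)$. The limit is continuous and has the unique maximizer $\hR_\beta(y)$, so the maximizers converge.
\end{proof}

\begin{remark}
At the state $(\alpha,1)$, we have $\psi_S=1$, and \eqref{eq:main} gives
\[
\sup_{\mD}|\psi_n-\psi_S|\ge\frac{1}{CV_0(\sigma_n)}=n^{-\beta/a+o(1)}.
\]
The rate $\mO(n^{-1/2})$ of the light-tailed theory is therefore impossible here. For fixed $a$, no single power of $n$ is a valid rate for all $\theta>0$. We do not prove a matching upper bound.
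\end{remark}

\subsection{Suboptimality of the net-profit condition}

We first show that explicit treaties attain exponents below $a-1$.

\begin{proposition}\label{prop:explicit}
Let $\hR$ be a piecewise continuous retention function with $\hR(y)=y$ near $0$ and $y-\hR(y)$ bounded. Suppose $\Lambda(\gamma;\hR)>0$ for some $\gamma\in(0,1)$, and fix $(x,m)\in\mD$. For large $n$, there is a strategy that uses only $R_t(y)=y$ and $R_t(y)=Z_{t-}\hR(y/Z_{t-})$, and that avoids drawdown from $(x/\sigma_n,m/\sigma_n)$ with probability at least $C^{-1}\sigma_n^{-\gamma/(1-\alpha)}$.

The hypothesis holds for $\hR=\hR_\beta$ and every $\gamma\in(\beta,1)$. For every $\gamma\in(0,1)$, it also holds for some excess-of-loss layer $\hR(y)=y\wedge d+(y-k)_+$, provided $\theta$ is small enough.
\end{proposition}

\begin{proof}
Let $R(z,y)=z\hR(y/z)$. By \eqref{eq:Jpower},
\[
\frac{\mL_n^{R(z,\cdot)}w_\gamma(z)}{\gamma z^\gamma\,\bnu_n(z)}\ge\int\Big[j_\gamma(y,\hR(y))-\frac{\eta z}2\big(y-\hR(y)\big)^2\Big]\nu^{\sigma_nz}(dy).
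\]
By Lemma \ref{lem:RV}, there are $z_0,T_1>0$ such that this is positive for $z_0/\sigma_n\le z\le T_1$. Set $R(z,y)=y$ for all other $z$. By \eqref{eq:plow}, $R$ is a feedback rule. It satisfies Theorem \ref{thm:comp}(ii) with $w=(w_\gamma-w_\gamma(z_0/\sigma_n))_+$ and $b=T_1/(1-\alpha)$.

Proceed in three stages, with $m'=m+2z_0/(1-\alpha)$. First, buy no reinsurance until $X$ reaches $m'/\sigma_n$. This happens before the first claim with probability at least $e^{-m'/\E Y}$. Second, use $R$ until $X$ reaches $b$. This happens before drawdown with probability at least $(w(2z_0/\sigma_n)/w(T_1))^{1/(1-\alpha)}$. Third, buy no reinsurance. Drawdown is then avoided with probability at least $W_n(T_1)^{1/(1-\alpha)}$, which is bounded below. The product of the three bounds gives the first claim.

For $\gamma>\beta$, $\Lambda(\gamma;\hR_\beta)>\Lambda(\beta)=0$. For a layer, take $k=1/\gamma$ and $d\le1/2$, and first set $\theta=0$. Then $j_\gamma(y,\hR(y))$ is at least $-C(y\wedge d)^2$ for $y\le k$, and at least $y-2k$ for $y>k$. Hence
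\[
\Lambda(\gamma;\hR)\ge\frac{2-a}{a-1}\,k^{1-a}-Cd^{2-a},
\]
which is positive for small $d$. It remains positive for small $\theta>0$.
\end{proof}

No strategy satisfying the net-profit condition can do this.

\begin{theorem}\label{thm:NP}
Under the assumptions of Theorem {\rm\ref{thm:main}}, for every $\gamma\in(0,a-1)$ there is $C$ such that, for all large $n$ and all $(x,m)\in\mD$,
\begin{equation}\label{eq:NP}
1-\psi_n^{\NP}(x,m)\le C\,(m+1/\sigma_n)^{\frac\gamma{1-\alpha}}.
\end{equation}
Consequently, for fixed $(x,m)\in\mD$,
\begin{equation}\label{eq:NPmicro}
1-\psi_n^{\NP}\Big(\frac x{\sigma_n},\frac m{\sigma_n}\Big)=\sigma_n^{-\frac{a-1}{1-\alpha}+o(1)},
\end{equation}
and this order is attained without reinsurance. Moreover, for every sufficiently small fixed $m>0$,
\[
\liminf_{n\to\infty}\big[\psi_n^{\NP}(m,m)-\psi_n(m,m)\big]>0 .
\]
\end{theorem}

\begin{proof}
Let $R$ satisfy the net-profit condition, so that $\theta\int(y-R)\,d\nu_n\le\mu_n$. For $1/\sigma_n\le z\le2$, set $t=\sigma_nz$, $\hR(y)=R(zy)/z$, and $i(y)=y-\hR(y)$. By \eqref{eq:potter},
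\[
\int i\,d\nu^t\le\frac{\mu_n}{\theta z\,\bnu_n(z)}\le Cz^\kappa .
\]
The difference $j_\gamma(y,\hR(y))-j_\gamma(y,y)$ is at most $[(1-y+i(y))_+^\gamma-(1-y)_+^\gamma]/\gamma$. That is at most $2i(y)$ for $y\le1/2$, and at most $i(y)^\gamma/\gamma$ for all $y$. The mass $\nu^t(1/2,\infty)$ is bounded for $t\ge1$. So \eqref{eq:Jpower}, \eqref{eq:potter}, and H\"older's inequality give
\[
\frac{\mL_n^Rw_\gamma(z)}{\gamma z^\gamma\,\bnu_n(z)}\le\int j_\gamma(y,y)\,\nu^t(dy)+Cz^{\kappa\gamma},
\]
with $C$ independent of $R$. As $t\to\infty$, the integral tends to $\Lambda(\gamma;\id)<0$. Hence there are $z_0\ge1$ and $T_2\in(0,1]$ such that $\mL_n^Rw_\gamma\le0$ on $[z_0/\sigma_n,2T_2]$ for all such $R$.

Apply Theorem \ref{thm:comp}(i) to $w(z)=w_\gamma(z+z_0/\sigma_n)$ and $b=T_2/(1-\alpha)$. This proves \eqref{eq:NP} for $m<b$. For $m\ge b$, it holds after enlarging $C$.

Letting $\gamma\uparrow a-1$ gives the upper bound in \eqref{eq:NPmicro}. Without reinsurance, drawdown is avoided with probability at least $W_n(0)^{1/(1-\alpha)}$, and $W_n(0)=\mu_n/c_n=\sigma_n^{1-a+o(1)}$. This gives the lower bound. For the last claim, take $\gamma\in(\beta,a-1)$ in \eqref{eq:NP}, and compare with
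\[
\lim_{n\to\infty}\big(1-\psi_n(m,m)\big)=\Phi((1-\alpha)m)^{\frac1{1-\alpha}}\ge C^{-1}m^{\frac\beta{1-\alpha}},
\]
which holds for small $m$ by Theorem \ref{thm:main}(i).
\end{proof}

We can now state the results for a fixed portfolio facing fixed reinsurance prices.

\begin{corollary}\label{cor:eps}
Assume \eqref{eq:RV}, $\theta>0$, and $\eta=0$. Let $\psi_\eps$ and $\psi_\eps^{\NP}$ refer to the unscaled model with $c=\lambda\E Y+\eps$. Choose $\sigma(\eps)\to\infty$ with $\lambda\sigma(\eps)S_Y(\sigma(\eps))\sim\eps$, and let $A$ correspond to $\mu=1$. For fixed $(x,m)\in\mD$, as $\eps\downarrow0$,
\[
1-\psi_\eps(x,m)\sim U_{V_0}(x,m)\Big(\frac A{V_0(\sigma(\eps))}\Big)^{\frac1{1-\alpha}}=\eps^{\frac\beta{(a-1)(1-\alpha)}+o(1)},\qquad
1-\psi_\eps^{\NP}(x,m)=\eps^{\frac1{1-\alpha}+o(1)}.
\]
Under \eqref{eq:pareto}, $1-\psi_\eps(x,m)\sim C\,U_{V_0}(x,m)\,\eps^{\beta/((a-1)(1-\alpha))}$, with $C\in(0,\infty)$ independent of $(x,m)$.
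\end{corollary}

\begin{proof}
Given $\eps_j\downarrow0$, let $n_j=\lfloor1/(\lambda S_Y(\sigma(\eps_j)))\rfloor$, and pass to a subsequence on which $n_j$ is strictly increasing. After a change of units, the $j$th model is the $n_j$-scaled model with $\sigma_{n_j}=\sigma(\eps_j)$ and $\mu_{n_j}=\eps_jn_j/\sigma(\eps_j)\to1$. Now use \eqref{eq:micro}, \eqref{eq:NPmicro}, and $\sigma(\eps)=\eps^{-1/(a-1)+o(1)}$. Under \eqref{eq:pareto}, $\sigma(\eps)\sim(\lambda C_Y/\eps)^{1/(a-1)}$, and Proposition \ref{prop:pareto} applies.
\end{proof}

\section{Zero safety loading}\label{sec:zero}

If $c=\lambda\E Y$, then every constant treaty makes drawdown certain, and every purchase of reinsurance makes expected profit negative. Nevertheless, a dynamic strategy may avoid drawdown. Switching among heavy-tailed fair games is known to be able to produce transience; see Durrett et al.\ \cite{DKL}. Here every departure from full retention is costly, and we find the critical price.

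We drop \eqref{eq:RV} and assume only that $Y$ is unbounded with finite mean. The stop-loss transform $\Pi(z)=\E(Y-z)_+$ is continuous and decreases strictly to $0$. Define $K_\theta(z)>z$ and $I(\theta)$ by
\[
\Pi(K_\theta(z))=\frac\theta{1+\theta}\,\Pi(z),\qquad I(\theta)=\int_0^\infty\frac{dz}{K_\theta(z)} .
\]
The function $I$ is nondecreasing. Let $\theta_*=\sup\{\theta>0:I(\theta)<\infty\}\in[0,\infty]$, with $\sup\emptyset=0$.

\begin{theorem}\label{thm:zero}
Let $Y$ be unbounded with finite mean, and let $\mu=\eta=0$. If $I(\theta)=\infty$, in particular if $\theta>\theta_*$, then $\psi=1$ on $\mD$. If $0<\theta<\theta_*$, then $\psi<1$ on $\mD$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exact}, we must decide whether $V_0$ is bounded.

\emph{Suppose $I(\theta)=\infty$.} Write $K=K_\theta$ and $q=\theta/(1+\theta)$. The function $K$ is locally Lipschitz, and $K'(z)=qS_Y(z)/S_Y(K(z))\ge q$ almost everywhere. Let $L=\max(1+\theta,1/q)\,K$. Let $w(z)=\exp\int_0^zdt/L(t)$ for $z\ge0$, and $w(z)=0$ for $z<0$. Then $w$ is unbounded. It is concave on $[0,\infty)$, because $w''=w(1-L')/L^2\le0$.

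For $r\le z$, concavity gives $Jw(z;y,r)\le-\theta(y-z)_+w'(z)$. For $r>z$, we have $Jw(z;y,r)\le(y-L(z))w'(z)$. In both cases,
\[
Jw(z;y,r)\le\big[(1+\theta)(y-K(z))_+-\theta(y-z)_+\big]w'(z).
\]
The bracket has $\nu$-integral zero, so $\mH w\le0$. Corollary \ref{cor:log}(i) gives $V_0\ge w$, and $V_0$ is unbounded.

\emph{Suppose $\theta<\theta'$ and $I(\theta')<\infty$.} Now write $K=K_{\theta'}$ and $q=\theta'/(1+\theta')$, so that $(1+\theta)q>\theta$. Since $K$ is increasing, $z/K(z)\le2\int_{z/2}^zdt/K(t)\to0$. Thus $\Pi(z/q^2)\ge q\,\Pi(z)$ for large $z$. By iteration, $\Pi(y)\le C(d/y)^{1/2}\Pi(d)$ for $0<y\le d$. Hence
\begin{equation}\label{eq:var}
\E(Y\wedge d)^2\le2\int_0^d\Pi(y)\,dy\le C_1d\,\Pi(d),\qquad d>0 .
\end{equation}
Choose $\delta\in(0,1/2]$ with $3C_1\delta\le(1+\theta)q-\theta$, and define
\[
u(z)=\frac2{z^2}\int_0^z\frac{t\,dt}{K(\delta t)} .
\]
Then $u(z)\ge1/K(\delta z)$, and $\int_0^\infty u=2I(\theta')/\delta<\infty$. Since $z^2u(z)$ is increasing, $u(z-r)\le(1+6r/z)u(z)$ for $0\le r\le z/2$. Let $w(z)=\int_{z_0}^{z\vee z_0}u$, with $z_0$ so large that $w\le1$.

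For $z\le z_0$, buy no reinsurance. For $z>z_0$, with $d=\delta z$, retain $y\wedge d$ if $y\le K(d)$, and retain $y$ otherwise. The net premium rate is at least $c-(1+\theta)\lambda\Pi(\delta z_0)$, so this is a feedback rule $R$ if $z_0$ is large. For $z>z_0$,
\[
\frac{Jw(z;y,R(z,y))}{u(z)}\ge
\begin{cases}
-3(y\wedge d)^2/z-\theta(y-d)_+,&y\le K(d),\\
y-K(d),&y>K(d).
\end{cases}
\]
The second case uses $w(z)\le1\le K(d)u(z)$. Now integrate, and use \eqref{eq:var} together with $\E\big((Y-d)_+;Y\le K(d)\big)\le\Pi(d)-\Pi(K(d))$:
\[
\mL^{R(z,\cdot)}w(z)\ge\lambda u(z)\,\Pi(d)\big[(1+\theta)q-\theta-3C_1\delta\big]\ge0 .
\]
For $z<z_0$, the left side is zero. Theorem \ref{thm:comp}(ii) with $\alpha=0$ gives $V_0(2z_0)/V_0(b)\ge w(2z_0)>0$ for all $b>2z_0$. So $V_0$ is bounded.
\end{proof}

\begin{remark}
Every value of $\theta_*$ occurs. Under \eqref{eq:RV}, $K_\theta(z)/z$ converges, so $\theta_*=0$. If $S_Y(y)\sim Cy^{-1}(\log y)^{-s}$ with $s>1$, then $\log K_\theta(z)\sim(1+1/\theta)^{1/(s-1)}\log z$, so $\theta_*=\infty$. In that case, an insurer charging a fair premium can avoid drawdown with positive probability at every reinsurance loading. If $\Pi(z)=\exp(-s\log z/\log\log z)$ for large $z$, with $s>0$, then $K_\theta(z)=z(\log z)^{s^{-1}\log(1+1/\theta)+o(1)}$, so $\theta_*=1/(e^s-1)$. Theorem {\rm\ref{thm:zero}} leaves open only the case $\theta=\theta_*$ with $I(\theta_*)<\infty$.
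\end{remark}

\end{document}
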